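# A Short Proof of the Error Bound for Approximations to the Single Product Capacitated Lot Size Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bitran and Matsuo bounded the cost of restricting production to multiples of a batch size in the capacitated lot size problem. Their sharpest bound assumes capacities that are multiples of the batch size, linear holding costs, no upper limits on inventory, and non-decreasing production costs that are concave between consecutive multiples. We give a short proof in two steps: round cumulative production with one random shift, then add at most one batch. The proof uses no polyhedral theory and gives a slightly stronger bound. The same rounding yields their equivalence between restricting production and rounding up demands. We also show that two bounds for more general costs fail as stated in their working paper, and we prove corrected versions.

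**Key words:** Lot size problem, worst case analysis, randomized rounding, systematic sampling.

## 1. Introduction

This paper concerns the lot size problem of Bitran and Matsuo [3]:

$$
\begin{aligned}
\text{(P)}\qquad v_P=\inf\ \ &v(X)=\sum_{t=1}^T\,[h_t(I_t)+p_t(X_t)]+f(X)\\
\text{s.t.}\ \ &I_t=S_t-D_t, && t=1,\dots,T,\\
&0\le X_t\le m_tK, && t=1,\dots,T,\\
&\ell_t\le I_t\le u_t, && t=1,\dots,T,
\end{aligned}
$$

where:

- $X_t$ is production, and $S_t=X_1+\dots+X_t$, with $S_0=0$;
- $d_t$ is demand, and $D_t=d_1+\dots+d_t$;
- $I_t$ is inventory, with limits $\ell_t$ and $u_t$;
- $K>0$ is the batch size, and $m_t$ is a non-negative integer;
- $h_t$, $p_t$ and $f$ are the holding (or shortage), production and set-up costs. The form of $f$ is given in section 2.

### Approximation Problems

Three approximations to (P) are considered in [3].

- **(RPP)** requires every $X_t$ to be a multiple of $K$.
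- **(RUD)** rounds every $D_t$ up to a multiple of $K$.
- **(RUD′)** makes both changes.

Their optimal values are $v_{RPP}$, $v_{RUD}$ and $v_{RUD'}$. The function $v$ always denotes the cost under the original demands.

Call a closed interval between consecutive multiples of $K$ a *cell*. A function is *piecewise concave* if it is concave on each cell of its domain. Let $P_t$ be the largest increase of $p_t$ across a cell of $[0,m_tK]$, and let

$$
Q=\sup\Big\{\sum_t\,[p_t(X_t)-p_t(X_t-Y_t)]\ :\ X_t\in\{K,\dots,m_tK\},\ Y_t\ge0,\ \sum_tY_t\le K\Big\}.
$$

A period with $m_t=0$ has $P_t=0$ and is omitted from $Q$. Taking a single $Y_t$ equal to $K$ shows that $Q\ge\max_tP_t$.

The main error bound of [3], from which its relative error estimates are derived, is Proposition 4.3 of that paper. Suppose that (P) is feasible and that, for all $t$, $u_t=\infty$, $\ell_t$ is a multiple of $K$, $h_t$ is linear and $p_t$ is piecewise concave. Then

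$$
v_{RPP}-v_P\ \le\ K\sum_{t=1}^Th_t+Q. \tag{1.1}
$$

We prove (1.1) under these hypotheses, without needing the one on $\ell_t$. The whole proof consists of Propositions 2.1, 3.1 and 4.1.

Section 2 reviews the earlier proof and the sources of our method. Section 3 introduces the rounding and uses it to relate the approximation problems. Section 4 proves (1.1) and then treats more general costs. Section 5 gives counterexamples to the two general bounds of [3] that need correction.

The following conventions hold throughout. Each $p_t$ is non-decreasing and each $h_t$ is monotone on every cell, as is the case in [3]. "Linear $h_t$" means $h_t(I)=h_tI$ with $h_t\ge0$. An infinite inventory limit counts as a multiple of $K$. **From now on we measure quantities in batches, so that $K=1$**, and floors and ceilings have their usual meaning.

## 2. Brief Review of the Literature

We write BM-4.3 for Proposition 4.3 of [3], and similarly for the others. All such references are to the 1983 working paper. We have not compared it with the journal version.

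### (i) Error Bounds

The proof of (1.1) in [3] passes through (RUD) and (RUD′). It divides the feasible region into small polytopes on which the cost is concave (BM-2.1). Total unimodularity shows that their vertices are integral (BM-3.1), and this leads to the equivalence of the three approximations (BM-3.2 and BM-3.3). A recursion then converts a solution of (P) into one of (RUD), and is analyzed through five properties and two cases (BM-4.2). We know of no other proof of (1.1).

Later work includes fully polynomial approximation schemes, by Gavish and Johnson [6] and by van Hoesel and Wagelmans [7]. Mehiri, Absi and Suzanne [9] study discrete sets of cumulative production levels that contain an exact optimum. These results address questions other than the loss caused by a prescribed batch size.

### (ii) Rounding Cumulative Sums

Rounding cumulative sums after one uniform random shift is Madow's systematic sampling [8]. Bertsimas, Teo and Vohra [2] use dependent rounding to prove integrality of polyhedra, including one for uncapacitated lot sizing. Doerr et al. [5] study unbiased roundings that control partial sums. Deterministic rounding of partial sums is used in BM-4.1 and, for cyclic scheduling, by Bartholdi [1].

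Repairing a randomly rounded solution is also a standard device; see, for example, [4]. The idea of adding a total of one batch early in the horizon appears in BM-4.2, where the batch is spread over several periods. Our contribution is to round first. The repair then takes place in a single period, and the passage through (RUD) becomes unnecessary.

### (iii) Set-up Costs

The error bounds of [3] use the following form of $f$. There are $n$ machines with integer capacities $q_i$, which together can supply $m_t$ in each period. A schedule consists of on/off indicators $W_{ti}\in\{0,1\}$ with $W_{t1}\ge\dots\ge W_{tn}$. Its running and changeover costs depend only on $W$. Then

$$
\text{(F4)}\qquad f(X)=\min\Big\{\text{cost of }W\ :\ \sum_{i=1}^nq_iW_{ti}\ge\lceil X_t\rceil\ \text{ for all }t\Big\}.
$$

We use only one property of this function.

**Proposition 2.1:** If $0\le X'_t\le\lceil X_t\rceil$ for all $t$, then $f(X')\le f(X)$.

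**Proof:** Every schedule that is admissible for $X$ is admissible for $X'$. ∎

## 3. Relation Between (RPP) and (RUD)

Let $X$ satisfy $0\le X_t\le m_t$ for all $t$. Draw $\theta$ uniformly from $[0,1)$ and set

$$
Z_t=\lfloor S_t+\theta\rfloor-\lfloor S_{t-1}+\theta\rfloor,\qquad t=1,\dots,T. \tag{3.1}
$$

**Proposition 3.1:** For every $t$:

- (a) $Z_1+\dots+Z_t=\lfloor S_t+\theta\rfloor$;
- (b) $Z_t\in\{\lfloor X_t\rfloor,\lceil X_t\rceil\}$;
- (c) $\mathbb E Z_t=X_t$, and $\mathbb E\,p_t(Z_t)\le p_t(X_t)$ if $p_t$ is piecewise concave.

**Proof:** The sum in (a) telescopes, and $\lfloor\theta\rfloor=0$. The integer $Z_t$ differs from $X_t$ by a difference of two fractional parts, hence by less than one. This gives (b).

For any real $a$, the number $\lfloor a+\theta\rfloor$ equals $\lfloor a\rfloor+1$ with probability $a-\lfloor a\rfloor$, and equals $\lfloor a\rfloor$ otherwise. Its mean is therefore $a$, so $\mathbb EZ_t=S_t-S_{t-1}=X_t$. By (b), $Z_t$ stays in one cell, and Jensen's inequality completes (c). ∎

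The rest of this section recovers the equivalence results of [3]. It is not needed for (1.1).

**Proposition 3.2** (BM-3.2)**:** Assume that (RUD) is feasible, that all $\ell_t,u_t$ are integers or infinite, and that all $h_t,p_t$ are piecewise concave. Then $v_{RUD}=v_{RUD'}$, so every optimal solution of (RUD′) is optimal in (RUD).

**Proof:** Let $X$ be feasible in (RUD), with inventories $J_t=S_t-\lceil D_t\rceil$. The inventories of $Z$ are $\lfloor J_t+\theta\rfloor$. They lie in $\{\lfloor J_t\rfloor,\lceil J_t\rceil\}\subseteq[\ell_t,u_t]$ and have mean $J_t$. Together with Proposition 3.1(b), this shows that $Z$ is feasible in (RUD′).

By Jensen's inequality and Proposition 2.1, the expected cost of $Z$ is at most the cost of $X$. Hence $v_{RUD'}\le v_{RUD}$. The reverse inequality holds because (RUD′) is a restriction of (RUD). ∎

**Proposition 3.3** (BM-3.3)**:** Assume that, for all $t$, $u_t=\infty$, $\ell_t$ is an integer or infinite, and $h_t$ is linear. Put $\Delta=\sum_th_t(\lceil D_t\rceil-D_t)$. Then (RPP) and (RUD′) have the same feasible set, and the objective of (RUD) and (RUD′) is $v-\Delta$.

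**Proof:** As observed in [3], an integer is at least $D_t+\ell_t$ exactly when it is at least $\lceil D_t\rceil+\ell_t$. Rounding up demands lowers the inventory of every plan in period $t$ by $\lceil D_t\rceil-D_t$. ∎

Under the hypotheses of Proposition 3.3, optimal solutions $X^*_{RUD}$ and $X^*_{RUD'}$ are feasible in (P) and satisfy

$$
v(X^*_{RUD})\ \le\ v(X^*_{RUD'})\ =\ v_{RPP}. \tag{3.2}
$$

If the $p_t$ are also piecewise concave, Proposition 3.2 gives equality. Every optimal solution of (RPP) is then optimal in (RUD), and $v_{RUD}=v_{RPP}-\Delta$. This is Corollary 3.1 of [3].

## 4. Error Bounds for Approximations to Problem (P)

We now prove the main result.

**Proposition 4.1:** Assume that (P) is feasible and that, for all $t$, $u_t=\infty$, $h_t$ is linear and $p_t$ is piecewise concave. Then (RPP) is feasible and

$$
v_{RPP}-v_P\ \le\ \max_{1\le r\le T}\Big(P_r+\sum_{t=r}^Th_t\Big)\ \le\ \sum_{t=1}^Th_t+Q. \tag{4.1}
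$$

**Proof:** Let $X$ be feasible in (P). Write

$$
c(X)=\sum_t\,[p_t(X_t)+h_t\cdot(S_t-D_t)]
$$

for the cost without set-ups. This formula makes sense whether or not a plan respects the inventory limits. Proposition 3.1(c) gives $\mathbb E\,c(Z)\le c(X)$, so we may fix $\theta$ with $c(Z)\le c(X)$.

If $Z_t\ge X_t$ for all $t$, then $Z$ is feasible in (RPP), and $v(Z)\le v(X)$ by Proposition 2.1. Otherwise, **add one batch in the first period $r$ with $Z_r<X_r$**, and call the new plan $Z'$.

By Proposition 3.1(b), $Z'_r=\lceil X_r\rceil$ and $0\le Z'_t\le\lceil X_t\rceil\le m_t$ for all $t$. Thus $Z'$ respects the capacities, and $f(Z')\le f(X)$.

The cumulative production of $Z'$ never falls below $S_t$. For $t<r$ this holds term by term. For $t\ge r$ the cumulative production is $\lfloor S_t+\theta\rfloor+1>S_t$. Hence $Z'$ is feasible in (RPP).

The added batch costs at most $P_r$ to produce and $\sum_{t\ge r}h_t$ to hold, so

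$$
v(Z')\ \le\ c(Z)+P_r+\sum_{t=r}^Th_t+f(X)\ \le\ v(X)+P_r+\sum_{t=r}^Th_t.
$$

Taking the infimum over $X$ gives the first inequality in (4.1). The second follows from $P_r\le Q$. ∎

In the original units each $h_t$ in (4.1) becomes $Kh_t$, which gives (1.1). By (3.2) we also obtain the following.

**Corollary 4.1:** If, in addition, each $\ell_t$ is an integer or infinite, then (4.1) holds with $v(X^*_{RUD})$ or $v(X^*_{RUD'})$ in place of $v_{RPP}$.

The example in [3] shows that both bounds in (4.1) are tight. Take $m_t=1$, $\ell_t=0$, $f=0$ and $p_t(x)=ax$. Let $d_1=\varepsilon\in(0,1)$ be the only demand. The error is $(1-\varepsilon)(a+\sum_th_t)$, and both bounds equal $a+\sum_th_t$.

The relative error estimate of [3] follows as well. Suppose that $\ell_t=0$, $m_t=m$, $f\ge0$, $p_t(x)=a_tx$ with $a_t>0$, and $h_t=ia_t/T$, where $i\ge0$ is the carrying rate. Let $q=D_T/(mT)>0$ be the utilization. The error is at most $(1+i)\max_ta_t$, while $v_P\ge qmT\min_ta_t$. Therefore

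$$
\frac{v_{RPP}-v_P}{v_P}\ \le\ \frac{\max_ta_t}{\min_ta_t}\cdot\frac{1+i}{qmT}.
$$

We turn to costs that need not be concave. Let $H_t$ be the supremum of the absolute change of $h_t$ across a cell of $[\ell_t,u_t]$, or zero if there is no such cell. Two further bounds are stated in [3] for feasible (P) and integral inventory limits:

- BM-4.1 asserts that $v_{RPP}-v_P\le\sum_t(H_t+P_t)$ whenever (RPP) has an optimal solution.
- BM-4.2 asserts that $v(X^*_{RUD})-v_P\le\sum_th_t+Q$ when all $u_t=\infty$ and all $h_t$ are linear.

Neither holds in this generality, as section 5 shows. Corollary 4.1 proves BM-4.2 for piecewise concave $p_t$. The next proposition gives versions without concavity, using the two constructions of [3].

**Proposition 4.2:** Assume that (P) is feasible and that all $\ell_t,u_t$ are integers or infinite.

- (a) We have $v_{RUD'}-v_P\le\sum_t(H_t+P_t)$. In particular, BM-4.1 holds when demands are integers.
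- (b) If all $u_t=\infty$, then $v_{RPP}-v_P\le\sum_t(2H_t+P_t)$. The factor 2 can be dropped for each $h_t$ that is affine on every cell.
- (c) If all $u_t=\infty$ and all $h_t$ are linear, then every optimal solution of (RUD) satisfies
$$v(X^*_{RUD})-v_P\le\sum_th_t+\min\Big\{\sum_tP_t,\ Q+\max_tP_t\Big\}.$$

**Proof:** Let $X$ be feasible in (P), and put $X'_t=\lceil S_t\rceil-\lceil S_{t-1}\rceil$. This integer differs from $X_t$ by less than one. Hence $X'$ respects the capacities, $f(X')\le f(X)$, and $p_t(X'_t)\le p_t(X_t)+P_t$. It remains to examine inventories.

(a) In (RUD′) the inventory of $X'$ is the integer $\lceil S_t\rceil-\lceil D_t\rceil$, which differs from $I_t$ by less than one. It therefore equals $\lfloor I_t\rfloor$ or $\lceil I_t\rceil$. So it lies in $[\ell_t,u_t]$ and costs at most $h_t(I_t)+H_t$.

(b) In (RPP) the inventory of $X'$ lies in $[I_t,I_t+1)$, so it is feasible. Two adjacent cells cover this interval, and the cost rises by at most $2H_t$. If $h_t$ is affine on every cell, it is $H_t$-Lipschitz, and the rise is at most $H_t$.

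(c) The bound with $\sum_tP_t$ follows from (b) and (3.2). For the other bound, go through the periods in order and raise $X_t$ to $\lceil X_t\rceil$. Stop when one unit in total has been added or the periods run out. The last increase may be partial.

The new cumulative production is either an integer at least $S_t$, or equal to $S_t+1$. In both cases it is at least $\lceil S_t\rceil\ge\lceil D_t\rceil+\ell_t$, so the plan is feasible in (RUD). Set-up costs do not rise, and holding costs rise by at most $\sum_th_t$. The complete increases cost at most $Q$, and the partial one costs at most $\max_tP_t$. Finally, $X^*_{RUD}$ minimizes $v$ over the feasible set of (RUD), by Proposition 3.3. ∎

Part (b) and (3.2) also give Corollary 4.1 of [3], which is the bound $\sum_t(H_t+P_t)$ for $X^*_{RUD'}$ with linear holding costs and no upper limits.

## 5. Examples That Limit the Error Bounds

In all three examples $\ell_t=0$, and costs that are not mentioned are zero.

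**Example 5.1** (BM-4.1 with finite inventory limits). Take $T=2$, $m_t=2$, $u_t=1$ and $d=(\tfrac12,1)$. Charge a set-up cost of 1 in each period with positive production. This is (F4) with one machine of capacity 2.

The plan $(\tfrac32,0)$ gives $v_P=1$. The only feasible plan of (RPP) is $(1,1)$, which costs 2. Yet $\sum_t(H_t+P_t)=0$.

**Example 5.2** (BM-4.1 with nonlinear holding costs). Take $T=2$, $(m_1,m_2)=(2,0)$, $u_t=\infty$ and $d=(\tfrac12,\tfrac34)$. Let $h_1$ equal 0 on $[0,\tfrac34]$, 1 at 1, and 2 on $[\tfrac32,\infty)$, with linear interpolation in between. Then $\sum_t(H_t+P_t)=H_1=1$.

The plan $(\tfrac54,0)$ gives $v_P=0$. Problem (RPP) forces $X_1=2$, at cost $h_1(\tfrac32)=2$. Thus the factor 2 in Proposition 4.2(b) is necessary.

**Example 5.3** (BM-4.2 without concavity). Take $T=3$, $m_t=1$, $u_t=\infty$ and $d_t=\tfrac25$. Let each $p_t$ equal 0 on $[0,\tfrac25]$ and 1 on $[\tfrac12,1]$, with linear interpolation in between. Producing $d_t$ in each period gives $v_P=0$.

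A term in the definition of $Q$ is positive only if $Y_t>\tfrac12$. At most one term can be positive, so $Q=1$. Problem (RUD) requires $X_1=1$ and $X_2+X_3\ge1$, so its optimal cost is $2>Q$. The bound of Proposition 4.2(c) is attained.

The last example exploits the partial increase in the proof of Proposition 4.2(c). That increase does not end at a multiple of $K$, so $Q$ does not account for it. The derivation of (1.1) in [3] relies on BM-4.2, whereas the proof of Proposition 4.1 does not.

## 6. Conclusions

With linear holding costs, piecewise concave production costs and no upper limits on inventory, restricting production to full batches costs no more than producing and holding one extra batch. A random shift of cumulative production does not increase expected cost and leaves a shortfall of less than one batch. A single batch, added in the first period that was rounded down, removes the shortfall without requiring another machine. This proves the main bound of Bitran and Matsuo in full. Their two bounds for more general costs hold in the corrected forms of Proposition 4.2, and their algorithms for (RPP) are unaffected.
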